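\documentclass[conference,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\title{A Linear Lower Bound on the Nearest Neighbor Complexity of Symmetric Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\maketitle
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
In associative computation, a Boolean function $f$ is stored as a set of labeled vectors in $\mathbb{R}^n$, called \textit{anchors}, and an input receives the label of the closest one. The least number of anchors needed is the \textit{Nearest Neighbor (NN) Complexity} $NN(f)$. Kilic, Sima and Bruck showed that $NN(f) \leq I(f)$ for a symmetric function with $I(f)$ intervals, and conjectured equality. We prove that every symmetric function satisfies $NN(f) \geq (2I(f)+1)/3$. This determines the NN complexity of all symmetric functions within a factor of $3/2$. We also prove the conjectured equality when the first or the last interval has length at least $(I(f)-1)/2$, when the interval lengths are monotone, and for almost all symmetric functions with $o(\sqrt{n})$ intervals. The proofs rest on a symmetrization of NN representations by optimal assignments.
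\end{abstract}

\section{Introduction}
A nearest neighbor classifier computes by recall: it keeps a list of labeled vectors and answers a query with the label of the closest entry. Kilic, Sima and Bruck \cite{kilic2023} put this rule forward as a model of \textit{associative computation}. They measured the memory that a function requires by the number of stored vectors (\textit{anchors}) and by the number of bits in each of their entries (\textit{resolution}). In this paper we ask how few anchors a symmetric Boolean function can have when the resolution is unlimited.

We write $d(a,b)$ for Euclidean distance, $|X|$ for the sum of the entries of a vector $X$, and $[n]$ for $\{1,\dots,n\}$. For a binary vector, $|X|$ is its \textit{weight}.

\begin{definition}[\cite{hajnal2022}]
A finite set of anchors in $\mathbb{R}^n$, each labeled $0$ or $1$, is an \textup{NN representation} of $f:\{0,1\}^n \to \{0,1\}$ if, for every input $X$, all anchors closest to $X$ have the label $f(X)$. The \textup{NN complexity} $NN(f)$ is the least number of anchors in such a set.
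\end{definition}

The systematic study of this measure began with Hajnal, Liu and Tur\'an \cite{hajnal2022}, who showed that the PARITY of $n$ bits has NN complexity $n+1$. NN representations are a special case of the min-plus threshold functions of Hansen and Podolskii \cite{hansen2015}, and DiCicco, Podolskii and Reichman \cite{dicicco2025} used this connection to place them among circuit classes. Constructions for threshold functions and small-depth circuits appear in \cite{kilic2024neurons,kilic2024circuits}. More recently, Redina \cite{redina2026} bounded the cost of changing a few values of a function, and Anthony \cite{anthony2026} determined the complexity of a typical symmetric function when the anchors must be binary. For symmetric functions with real anchors, the closest work is \cite{kilic2023}, which we describe next.

\subsection{The NN Complexity of Symmetric Functions}

A Boolean function is \textit{symmetric} if $f(X)$ depends only on $|X|$. We then write $f_k$ for its value at weight $k$.

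\begin{definition}
An \textup{interval} of a symmetric function $f$ is a maximal set of consecutive weights on which $f_k$ is constant. Its \textup{length} is the number of weights in it. We denote the number of intervals by $I(f)$, and the larger of the lengths of the first and the last interval by $L(f)$.
\end{definition}

For example, the following $8$-input function has the intervals $[0,0]$, $[1,2]$, $[3,3]$, $[4,6]$ and $[7,8]$, so $I(f) = 5$ and $L(f) = 2$.
\begin{equation}
\label{eq:example}
\begin{array}{c|c|cc|c|ccc|cc}
|X| & 0 & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8 \\
\hline
f(X) & 1 & 0 & 0 & 1 & 0 & 0 & 0 & 1 & 1
\end{array}
\end{equation}

\begin{theorem}[\cite{kilic2023}]
\label{th:known}
Every $n$-input symmetric function $f$ has an NN representation with $I(f)$ anchors and resolution $O(\log n)$. In particular, $NN(f) \leq I(f)$. Equality holds if $I(f) \leq 4$, or if $f$ is \textup{periodic}, meaning that all of its intervals have the same length.
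\end{theorem}

It is conjectured in \cite{kilic2023} that equality always holds. We know of no earlier proof that $NN(f) = \Omega(I(f))$. The argument for periodic functions uses a fixed shift of the weight that always changes the value of $f$, and most symmetric functions have no such shift. For instance, the function that tests whether $3$ divides $|X|$ has about $2n/3$ intervals, yet fixing variables never leaves a periodic function with more than three.

The difficulty is that one anchor may serve several intervals. An example in \cite{kilic2023} represents the $5$-input function that vanishes exactly at the weights $0$ and $5$ by one anchor labeled $0$ and two anchors labeled $1$. Thus even an optimal representation need not give each interval its own anchor. We show that such sharing always saves less than a third of the anchors.

\subsection{Contributions and Organization}

We prove the following for symmetric Boolean functions.
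\begin{itemize}
    \item Every $f$ satisfies $NN(f) \geq (2I(f)+1)/3$. Hence $NN(f) = \Theta(I(f))$, uniformly in $n$.
    \item $NN(f) = I(f)$ whenever $L(f) \geq (I(f)-1)/2$, with no condition on the other intervals.
    \item $NN(f) = I(f)$ whenever the interval lengths are monotone. This includes the periodic case.
    \item If $f$ is drawn uniformly among the functions with $I$ intervals, the expectation of $I - NN(f)$ is less than $I^2/n$.
\end{itemize}
We do not settle the conjecture for every symmetric function.

Section \ref{sec:lower} presents the general lower bound and the symmetrization behind it. Section \ref{sec:monotone} treats monotone interval lengths. Section \ref{sec:typical} sharpens the general bound for functions with long intervals and for random functions. The proofs are in the Appendix.

\section{The Lower Bound on the NN Complexity of Symmetric Boolean Functions}
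\label{sec:lower}

Our main result is the following.

\begin{theorem}
\label{th:main}
For every symmetric Boolean function $f$,
\begin{equation}
NN(f) \geq \min\Big\{I(f),\ \frac{2I(f)+2L(f)-1}{3}\Big\}.
\end{equation}
\end{theorem}

\begin{corollary}
\label{cor:main}
For every symmetric Boolean function $f$,
\begin{equation}
\frac{2I(f)+1}{3} \leq NN(f) \leq I(f).
\end{equation}
If $L(f) \geq (I(f)-1)/2$, then $NN(f) = I(f)$.
\end{corollary}

For example, the function in Eq.~\eqref{eq:example} has NN complexity exactly $5$. We derive Theorem \ref{th:main} from a count that treats the two labels separately. We say that the interval $[x,y]$ \textit{begins} at $x$.

\begin{lemma}
\label{lem:count}
Let an NN representation of a non-constant $n$-input symmetric function have $m_0$ anchors labeled $0$ and $m_1$ anchors labeled $1$, and let $b \in \{0,1\}$. Then at most $m_b$ intervals of value $b$ begin at a weight in $\{0\} \cup \{k : 1 \leq k \leq n+1-m_{1-b}\}$.
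\end{lemma}

The range cannot be extended even by one weight. In the $5$-input example above, $m_0 = 1$ and $m_1 = 2$, while the two intervals of value $0$ begin at $0$ and at $5 = n+2-m_1$.

The rest of this section develops the tools for Lemma \ref{lem:count}. Fix an NN representation of a symmetric function $f$ with anchors $a_1,\dots,a_m$, and put
\begin{equation}
\ell_i(X) = c_i + \sum_{j=1}^n a_{ij}x_j, \qquad c_i = -\tfrac{1}{2}\|a_i\|_2^2 .
\end{equation}
For binary $X$ we have $d(a_i,X)^2 = |X| - 2\ell_i(X)$, so the closest anchors are those that maximize $\ell_i(X)$. We never use the particular values of the $c_i$. All of our lower bounds therefore hold for any labeled affine forms whose maximizers carry the correct label.

For polynomials, the symmetrization of Minsky and Papert \cite{minsky1969} averages over the inputs of each weight. Averaging does not preserve the label of a maximizer, so we maximize instead. Let $\mathbb{N} = \{0,1,2,\dots\}$, let $e_1,\dots,e_m$ be the unit vectors of $\mathbb{N}^m$, and compare vectors entrywise.

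\begin{definition}
An \textup{assignment} is a map $\varphi : [n] \to [m]$ from coordinates to anchors. Its \textup{value} is $\sum_j a_{\varphi(j)j}$ and its \textup{load} is $\sum_j e_{\varphi(j)}$. For $s \in \mathbb{N}^m$ with $|s| = n$, let $\Phi(s)$ be the largest value of an assignment with load $s$.
\end{definition}

\begin{definition}
A \textup{state} is a vector $r \in \mathbb{N}^m$ with $|r| \leq n$, and its \textup{level} is $k = n - |r|$. The \textup{score} of anchor $i$ at $r$ is
\begin{equation}
G_i(r) = c_i + \Phi(r + k e_i).
\end{equation}
A \textup{winner} at $r$ is an anchor with the largest score.
\end{definition}

To obtain its score, anchor $i$ picks an input $X$ of weight $k$ and receives $\ell_i(X)$ plus a bonus. The bonus is the best value of an assignment of the zero coordinates of $X$ with load $r$. It depends on $X$ and $r$ but not on $i$, and for this reason the labels are preserved.

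\begin{proposition}
\label{prop:winner}
Let $r$ be a state of level $k$. Every winner at $r$ has the label $f_k$. If $k \geq 1$, then $G_i(r+e_i) = G_i(r)$ for all $i$.
\end{proposition}

Optimal assignments play a similar role in the construction of tropical linear spaces through given points \cite{fink2015}. We need only one property of $\Phi$. It is a special case of the classical exchange property (M-concavity) of assignment values \cite{shapley1962,murota2003}, and we include its short proof.

\begin{proposition}
\label{prop:exchange}
If $u \in \mathbb{N}^m$, $|u| = n-2$ and $\alpha,\beta,\gamma \in [m]$, then
\begin{align}
&\Phi(u+2e_\alpha) + \Phi(u+e_\beta+e_\gamma) \nonumber \\
&\qquad \leq \Phi(u+e_\alpha+e_\beta) + \Phi(u+e_\alpha+e_\gamma).
\end{align}
\end{proposition}

We now compare two distinct anchors $\alpha$ and $\beta$. For $v \in \mathbb{N}^m$ with $|v| = n-1$, let $\delta(v) = \Phi(v+e_\alpha) - \Phi(v+e_\beta)$. For a state $r$ of level $k$ and $1 \leq h \leq k$, let
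\begin{equation}
\lambda_h(r) = \delta\big(r + (h-1)e_\alpha + (k-h)e_\beta\big).
\end{equation}
These are the successive changes of $\Phi$ as $k$ units of load move from $\beta$ to $\alpha$. Their sum telescopes, which gives
\begin{equation}
\label{eq:telescope}
\Delta(r) := G_\alpha(r) - G_\beta(r) = c_\alpha - c_\beta + \sum_{h=1}^k \lambda_h(r).
\end{equation}
The sequences of adjacent states interlace.

\begin{lemma}
\label{lem:interlace}
For a state $r$ of level $k$, any $\gamma \in [m]$ and $1 \leq h < k$,
\begin{equation}
\lambda_h(r) \geq \lambda_h(r+e_\gamma) \geq \lambda_{h+1}(r).
\end{equation}
Equality holds on the left if $\gamma = \beta$ and on the right if $\gamma = \alpha$.
\end{lemma}

In particular, adding $e_\beta$ to a state deletes the smallest term of the sum in Eq.~\eqref{eq:telescope}. If this step makes $\alpha$ fall behind $\beta$, then the smallest term was positive, and so were all the others. Interlacing then prevents $\alpha$ from catching up.

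\begin{lemma}
\label{lem:eliminate}
Let $r$ be a state with $r_\beta \geq 1$ and $\Delta(r) < 0 < \Delta(r-e_\beta)$. Then $\Delta(r') < 0$ for every state $r'$ that satisfies one of the following:
\begin{enumerate}
    \item[(a)] $r' \geq r$;
    \item[(b)] $r' \geq r + e_\alpha + e_\beta - e_\gamma$ for some $\gamma$ with $r_\gamma \geq 1$.
\end{enumerate}
\end{lemma}

To prove Lemma \ref{lem:count}, we give one unit of load to each anchor labeled $1-b$ and then walk down through the levels. Each time the walk leaves an interval of value $b$, Lemma \ref{lem:eliminate} rules out one more anchor labeled $b$ for the rest of the walk. The initial units cost $m_{1-b}$ levels, and the intervals skipped in this way account for the factor $2/3$.

\section{The NN Complexity for Monotone Interval Lengths}
\label{sec:monotone}

For the rest of the paper, we number the intervals $J_1,\dots,J_{I(f)}$ downward from weight $n$, and we write $d_s$ for the length of $J_s$. The isometry $x \mapsto (1,\dots,1) - x$ reverses the order of the intervals and preserves NN complexity. Hence every statement also holds with the intervals numbered upward from weight $0$.

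\begin{theorem}
\label{th:monotone}
If a symmetric Boolean function $f$ satisfies $d_1 \geq d_2 \geq \dots \geq d_{I(f)-1}$, then $NN(f) = I(f)$.
\end{theorem}

The length of the final interval is unrestricted. The case of equal lengths is the periodic bound of \cite{kilic2023}.

The proof uses only Proposition \ref{prop:winner}. We maximize $G_i(r)$ jointly over the anchors and a suitable set of states. The maximizing anchor then wins along a whole segment in direction $e_i$, and this segment is too long to fit in one interval. Choosing a global maximizer in this way follows the pattern of Bang's lemma \cite{bang1951}. See \cite{akopyan2012} for a related continuous inequality on Voronoi partitions.

\section{Long Intervals and Random Symmetric Functions}
\label{sec:typical}

Only the intervals near one end escape Lemma \ref{lem:count}. When there are few of them, the constant $2/3$ improves.

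\begin{theorem}
\label{th:refined}
Let $f$ be a non-constant $n$-input symmetric function.
\begin{enumerate}
    \item[(a)] If all intervals of $f$ have length at least $T$, then
    \begin{equation}
    NN(f) > \frac{2T}{2T+1}\, I(f) - \frac{1}{2}.
    \end{equation}
    \item[(b)] If $E(f)$ is the number of intervals that begin above the weight $n+2-I(f)$, then $NN(f) \geq I(f) - E(f)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
\label{cor:random}
Let $f$ be uniform among the $n$-input symmetric functions with $I$ intervals. Then
\begin{equation}
\mathbb{E}\big[I - NN(f)\big] \leq \frac{(I-1)(I-2)}{n}.
\end{equation}
Hence, with probability tending to $1$, we have $NN(f) = I$ if $I = o(\sqrt{n})$, and $NN(f) = (1-o(1))I$ if $I = o(n)$.
\end{corollary}

Finally, consider a uniformly random symmetric function. Anthony \cite{anthony2026} showed that it typically needs $(11/20+o(1))2^n$ binary anchors, and contrasted this with the linear upper bound that Theorem \ref{th:known} gives for real anchors. We show that the linear order is correct.

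\begin{theorem}
\label{th:uniform}
If $f_0,\dots,f_n$ are independent uniform bits, then with probability tending to $1$,
\begin{equation}
\big(\tfrac{2}{5}-o(1)\big)n \leq NN(f) \leq \big(\tfrac{1}{2}+o(1)\big)n.
\end{equation}
\end{theorem}

\section{Concluding Remarks}

The number of intervals determines the NN complexity of every symmetric Boolean function within a factor of $3/2$. Since the construction of \cite{kilic2023} has resolution $O(\log n)$, there is little trade-off between size and resolution above that precision: arbitrary real entries save less than a third of the anchors.

The conjecture $NN(f) = I(f)$ remains open. In a counterexample, both end intervals would be shorter than $(I(f)-1)/2$ and the interval lengths would not be monotone. The loss in our argument occurs entirely in the levels that supply the initial units of load. Charging the intervals in those levels to anchors that the walk has not already counted would close the gap.

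\begin{thebibliography}{99}
\small
\bibitem{akopyan2012} A. Akopyan and R. Karasev, ``Kadets-type theorems for partitions of a convex body,'' \textit{Discrete \& Computational Geometry}, vol. 48, pp. 766--776, 2012.
\bibitem{anthony2026} M. Anthony, ``Counting and covering in nearest-neighbour representations of Boolean functions,'' arXiv:2609.23094, 2026.
\bibitem{bang1951} T. Bang, ``A solution of the `plank problem','' \textit{Proceedings of the American Mathematical Society}, vol. 2, pp. 990--993, 1951.
\bibitem{dicicco2025} M. DiCicco, V. Podolskii, and D. Reichman, ``Nearest neighbor complexity and Boolean circuits,'' in \textit{Innovations in Theoretical Computer Science (ITCS)}, LIPIcs vol. 325, article 42, 2025.
\bibitem{fink2015} A. Fink and F. Rinc\'on, ``Stiefel tropical linear spaces,'' \textit{Journal of Combinatorial Theory, Series A}, vol. 135, pp. 291--331, 2015.
\bibitem{hajnal2022} P. Hajnal, Z. Liu, and G. Tur\'an, ``Nearest neighbor representations of Boolean functions,'' \textit{Information and Computation}, vol. 285, 104879, 2022.
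\bibitem{hansen2015} K. A. Hansen and V. V. Podolskii, ``Polynomial threshold functions and Boolean threshold circuits,'' \textit{Information and Computation}, vol. 240, pp. 56--73, 2015.
\bibitem{kilic2023} K. M. Kilic, J. Sima, and J. Bruck, ``On the information capacity of nearest neighbor representations,'' in \textit{IEEE International Symposium on Information Theory (ISIT)}, 2023, pp. 1663--1668. Full version: arXiv:2305.05808.
\bibitem{kilic2024circuits} K. M. Kilic, J. Sima, and J. Bruck, ``Nearest neighbor representations of neural circuits,'' arXiv:2402.08751, 2024.
\bibitem{kilic2024neurons} K. M. Kilic, J. Sima, and J. Bruck, ``Nearest neighbor representations of neurons,'' arXiv:2402.08748, 2024.
\bibitem{minsky1969} M. Minsky and S. Papert, \textit{Perceptrons}. MIT Press, 1969.
\bibitem{murota2003} K. Murota, \textit{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{redina2026} L. Redina, ``Local modifications of nearest-neighbor and min-plus representations,'' arXiv:2611.13787, 2026.
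\bibitem{shapley1962} L. S. Shapley, ``Complements and substitutes in the optimal assignment problem,'' \textit{Naval Research Logistics Quarterly}, vol. 9, pp. 45--48, 1962.
\end{thebibliography}

\appendix
\subsection{Proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Proposition \ref{prop:winner}]
Suppose that the label of anchor $i$ is not $f_k$. Take an assignment $\varphi$ with load $r+ke_i$ and value $\Phi(r+ke_i)$. It sends at least $k$ coordinates to $i$. Let $X$ be the indicator vector of any $k$ of them. Since $f(X) = f_k$, anchor $i$ is not closest to $X$, so $\ell_{i'}(X) > \ell_i(X)$ for some $i'$. Reassigning these $k$ coordinates from $i$ to $i'$ gives an assignment with load $r+ke_{i'}$. Therefore
\begin{align}
G_{i'}(r) &\geq c_{i'} + \Phi(r+ke_i) + \sum_{j=1}^n (a_{i'j}-a_{ij})x_j \nonumber \\
&= G_i(r) + \ell_{i'}(X) - \ell_i(X) > G_i(r),
\end{align}
and $i$ is not a winner. The second claim holds because $r+e_i$ has level $k-1$ and $(r+e_i)+(k-1)e_i = r+ke_i$.
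\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exchange}]
If $\alpha \in \{\beta,\gamma\}$, the two sides are identical. Otherwise, let $\varphi$ and $\psi$ be optimal assignments for the loads $u+2e_\alpha$ and $u+e_\beta+e_\gamma$. Form a directed multigraph on $[m]$ with one arc from $\varphi(j)$ to $\psi(j)$ for each $j \in [n]$. The vector of out-degrees minus in-degrees is $2e_\alpha - e_\beta - e_\gamma$.

No arc leaves the set of vertices reachable from $\alpha$, so this vector has a non-positive sum over that set. Hence $\beta$ is reachable. Take a simple directed path from $\alpha$ to $\beta$, and exchange $\varphi(j)$ with $\psi(j)$ for each arc $j$ on it. The two new assignments have the loads $u+e_\alpha+e_\beta$ and $u+e_\alpha+e_\gamma$. The sum of their values is the same as that of $\varphi$ and $\psi$, which proves the inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interlace}]
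Put $u = r+(h-1)e_\alpha+(k-1-h)e_\beta$. Then $u \in \mathbb{N}^m$ and $|u| = n-2$. By definition,
\begin{align}
\lambda_h(r) &= \delta(u+e_\beta), \nonumber \\
\lambda_h(r+e_\gamma) &= \delta(u+e_\gamma), \\
\lambda_{h+1}(r) &= \delta(u+e_\alpha), \nonumber
\end{align}
which gives both equality cases. The inequality $\delta(u+e_\gamma) \geq \delta(u+e_\alpha)$ reads
\begin{align}
&\Phi(u+e_\gamma+e_\alpha) - \Phi(u+e_\gamma+e_\beta) \nonumber \\
&\qquad \geq \Phi(u+2e_\alpha) - \Phi(u+e_\alpha+e_\beta),
\end{align}
and this is Proposition \ref{prop:exchange}. The inequality $\delta(u+e_\beta) \geq \delta(u+e_\gamma)$ is the same proposition with $\alpha$ and $\beta$ interchanged.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eliminate}]
Call a state $\rho$ \textit{blocking} if $\Delta(\rho) < 0$ and all terms $\lambda_h(\rho)$ are non-negative. At level $0$ the second condition is empty. Suppose that $\rho$ is a blocking state of level $\kappa \geq 1$, and that $\rho'$ is a state of level $\kappa-1$ with
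\begin{equation}
\label{eq:block}
\lambda_h(\rho) \geq \lambda_h(\rho') \geq \lambda_{h+1}(\rho), \qquad 1 \leq h < \kappa.
\end{equation}
Then all terms of $\rho'$ are non-negative, and Eq.~\eqref{eq:telescope} gives
\begin{equation}
\Delta(\rho') \leq \Delta(\rho) - \lambda_\kappa(\rho) < 0.
\end{equation}
So $\rho'$ is blocking. By Lemma \ref{lem:interlace}, this applies whenever $\rho'$ is $\rho$ plus a unit vector. By induction, every state that is entrywise at least a blocking state is blocking.

\textbf{Part (a):} It suffices to show that $r$ is blocking. Let $k$ be its level. The state $r-e_\beta$ has level $k+1$. By Lemma \ref{lem:interlace}, its terms are non-increasing in $h$, and $\lambda_h(r) = \lambda_h(r-e_\beta)$ for $1 \leq h \leq k$. For these $h$, Eq.~\eqref{eq:telescope} now gives
\begin{equation}
\lambda_h(r) \geq \lambda_{k+1}(r-e_\beta) = \Delta(r-e_\beta) - \Delta(r) > 0.
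\end{equation}
Since $\Delta(r) < 0$, the state $r$ is blocking.

\textbf{Part (b):} Put $\sigma = r-e_\gamma$, which is a state of level $k+1$, and $\rho' = \sigma+e_\alpha+e_\beta$. Since $\rho' \leq r'$, the vector $\rho'$ is a state, and its level is $k-1$. Let $1 \leq h < k$. The two equality cases of Lemma \ref{lem:interlace} give
\begin{equation}
\lambda_h(\rho') = \lambda_h(\sigma+e_\alpha) = \lambda_{h+1}(\sigma).
\end{equation}
The same lemma, applied to $\sigma$ and $\sigma+e_\gamma = r$ at the indices $h$ and $h+1$, gives
\begin{equation}
\lambda_h(r) \geq \lambda_{h+1}(\sigma) \geq \lambda_{h+1}(r).
\end{equation}
Thus Eq.~\eqref{eq:block} holds with $\rho = r$. It follows that $\rho'$ is blocking, and so is $r'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $Q$ be the set of anchors labeled $1-b$. Among the intervals counted in the lemma, let those that do not contain $0$ begin at the weights $k_1+1 > \dots > k_\tau+1$. If $\tau = 0$, at most one interval is counted, and $m_b \geq 1$ because the function is not constant. So assume that $\tau \geq 1$. We have
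\begin{equation}
f_{k_t} = 1-b, \qquad f_{k_t+1} = b, \qquad n-k_1 \geq |Q|,
\end{equation}
and the first two relations imply $k_{t+1} \leq k_t-2$ for $t < \tau$.

We construct states $r^{(1)} \leq \dots \leq r^{(\tau)}$ of levels $k_1,\dots,k_\tau$. Since $n-k_1 \geq |Q|$, we can choose $r^{(1)}$ to be positive at every index in $Q$. All later states inherit this property. Given $r^{(t)}$, proceed as follows.
\begin{enumerate}
    \item Let $\beta_t$ be a winner at $r^{(t)}$. By Proposition \ref{prop:winner}, $\beta_t \in Q$. Hence $r^{(t)} - e_{\beta_t}$ is a state, and its level is $k_t+1$.
    \item Let $\alpha_t$ be a winner at $r^{(t)} - e_{\beta_t}$. By Proposition \ref{prop:winner}, its label is $b$.
    \item If $t < \tau$, let $r^{(t+1)}$ be any state of level $k_{t+1}$ with $r^{(t+1)} \geq r^{(t)} + e_{\alpha_t} + e_{\beta_t}$. One exists because $k_{t+1} \leq k_t-2$.
\end{enumerate}
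Because of their labels, $\alpha_t$ is not a winner at $r^{(t)}$ and $\beta_t$ is not a winner at $r^{(t)}-e_{\beta_t}$. For the pair $(\alpha,\beta) = (\alpha_t,\beta_t)$ this means that
\begin{equation}
\Delta(r^{(t)}) < 0 < \Delta(r^{(t)} - e_{\beta_t}),
\end{equation}
so Lemma \ref{lem:eliminate} applies with $r = r^{(t)}$.

Let $t < t' \leq \tau$ and $\gamma = \beta_{t'}$. Then $r^{(t)}_\gamma \geq 1$, since $\gamma \in Q$, and
\begin{equation}
r^{(t')} - e_\gamma \geq r^{(t)} + e_{\alpha_t} + e_{\beta_t} - e_\gamma.
\end{equation}
By Lemma \ref{lem:eliminate}(b), $\alpha_t$ is not a winner at $r^{(t')} - e_\gamma$, whereas $\alpha_{t'}$ is. Therefore $\alpha_1,\dots,\alpha_\tau$ are distinct, and $m_b \geq \tau$.

If $f_0 = b$, we must also count the interval that contains $0$. Take any state $r' \geq r^{(\tau)}$ of level $0$. A winner at $r'$ has the label $b$, and by Lemma \ref{lem:eliminate}(a) it differs from every $\alpha_t$. Hence $m_b \geq \tau+1$ in this case.
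\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Write $I = I(f)$ and $L = L(f)$. The case $I = 1$ is trivial, so let $I \geq 2$. Number the intervals as in Section \ref{sec:monotone}, and put $D_0 = 0$ and $D_s = d_1+\dots+d_s$. Then
\begin{equation}
\label{eq:intervals}
J_s = [\,n+1-D_s,\ n-D_{s-1}\,].
\end{equation}
Take a representation with $m = NN(f)$ anchors. Let $p$ of them have the label $f_n$, and let $q = m-p$. The intervals of value $f_n$ are those with odd $s$. By Eq.~\eqref{eq:intervals}, Lemma \ref{lem:count} counts every odd $s$ with $D_s \geq q$ and every even $s$ with $D_s \geq p$. Hence, for every non-constant symmetric function,
\begin{align}
\label{eq:odd}
\lceil I/2 \rceil &\leq p + \#\{s \text{ odd} : D_s < q\}, \\
\label{eq:even}
\lfloor I/2 \rfloor &\leq q + \#\{s \text{ even} : D_s < p\}.
\end{align}

By reversing the weights at the outset if necessary, we may assume that $d_1 = L$. Then $D_s \geq L+s-1$. The set in Eq.~\eqref{eq:odd} thus contains only odd $s \leq q-L$. It is empty if $q \leq L$, and it has at most $(q-L+1)/2$ elements if $q \geq L$. Likewise, the set in Eq.~\eqref{eq:even} is empty if $p \leq L$, and it has at most $(p-L)/2$ elements if $p \geq L$. There are four cases.

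\textbf{Case 1:} $p,q \leq L$. Adding the two inequalities gives $I \leq m$.

\textbf{Case 2:} $p < L < q$. By Eq.~\eqref{eq:odd},
\begin{equation}
I \leq 2\lceil I/2 \rceil \leq 2p+q-L+1 \leq m.
\end{equation}

\textbf{Case 3:} $q < L < p$. By Eq.~\eqref{eq:even},
\begin{equation}
I \leq 2\lfloor I/2 \rfloor + 1 \leq 2q+p-L+1 \leq m.
\end{equation}

\textbf{Case 4:} $p,q \geq L$. Adding the two inequalities gives $I \leq m + (m-2L+1)/2$, that is, $m \geq (2I+2L-1)/3$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The upper bound is Theorem \ref{th:known}. The lower bound follows from Theorem \ref{th:main} because $I \geq 1$ and $L \geq 1$. If $L \geq (I-1)/2$, then $(2I+2L-1)/3 \geq I-2/3$. Since $NN(f)$ is an integer, it is then at least $I$.
\end{proof}

\subsection{Proofs for Section \ref{sec:monotone}}

\begin{proof}[Proof of Theorem \ref{th:monotone}]
By Theorem \ref{th:known}, only the lower bound needs proof. Suppose that $f$ has a representation with $m \leq I(f)-1$ anchors. Let $\mathcal{B}$ be the set of all $r \in \mathbb{N}^m$ such that
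\begin{equation}
\sum_{\gamma \in S} r_\gamma \leq D_{|S|} \qquad \text{for every } S \subseteq [m].
\end{equation}
Since $D_m \leq n$, this is a finite non-empty set of states. It is closed under decreasing a positive entry.

Choose $i \in [m]$ and $r \in \mathcal{B}$ to maximize $G_i(r)$. By Proposition \ref{prop:winner}, changing $r_i$ does not change $G_i(r)$, so we may assume that $r+e_i \notin \mathcal{B}$. Then some set $S$ containing $i$ satisfies $\sum_{\gamma \in S} r_\gamma = D_s$, where $s = |S|$. The constraint for $S \setminus \{i\}$ gives
\begin{equation}
r_i \geq D_s - D_{s-1} = d_s.
\end{equation}
The states $r-he_i$ with $0 \leq h \leq d_s$ therefore lie in $\mathcal{B}$. At each of them the score of $i$ equals the global maximum, so $i$ is a winner. Let $k = n-|r|$. By Proposition \ref{prop:winner}, the $d_s+1$ weights $k,\dots,k+d_s$ lie in a single interval $J_t$.

We locate this interval by Eq.~\eqref{eq:intervals}. Since $|r| \geq D_s$, we have $k \leq n-D_s$, so $t > s$. Since $|r| \leq D_m$, the weight $k+1 \in J_t$ is at least $n+1-D_m$, so $t \leq m \leq I(f)-1$. The hypothesis now gives $d_t \leq d_s$, although $J_t$ contains $d_s+1$ weights. This is a contradiction.
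\end{proof}

\subsection{Proofs for Section \ref{sec:typical}}

We keep the notation $I$, $m$, $p$, $q$ and $D_s$ from the proof of Theorem \ref{th:main}. For non-constant $f$, Theorem \ref{th:known} gives $1 \leq p,q \leq I-1 \leq n$. Adding Eq.~\eqref{eq:odd} and Eq.~\eqref{eq:even} yields
\begin{align}
\label{eq:sum}
I - m \leq{}& \#\{s \text{ odd} : D_s \leq q-1\} \nonumber \\
&+ \#\{s \text{ even} : D_s \leq p-1\}.
\end{align}

\begin{proof}[Proof of Theorem \ref{th:refined}]
For (a), we have $D_s \geq sT$, so Eq.~\eqref{eq:sum} gives
\begin{equation}
I - m \leq \frac{q-1}{2T} + \frac{1}{2} + \frac{p-1}{2T} < \frac{m}{2T} + \frac{1}{2}.
\end{equation}
Hence $m > \frac{2T}{2T+1}\big(I-\frac{1}{2}\big)$, which implies the claim.

For (b), every $s$ counted in Eq.~\eqref{eq:sum} has $D_s \leq I-2$. By Eq.~\eqref{eq:intervals}, such an interval $J_s$ begins above $n+2-I$. Hence $I-m \leq E(f)$.
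\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:random}]
The case $I = 1$ is trivial. For $I \geq 2$, the non-zero weights at which intervals begin form a uniformly random subset of $[n]$ of size $I-1$. The number $E(f)$ counts its members among the $I-2$ largest elements of $[n]$, so $E(f)$ has expectation $(I-1)(I-2)/n$. The bound follows from Theorem \ref{th:refined}(b). The remaining claims follow from Markov's inequality, since $I - NN(f)$ is a non-negative integer.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:uniform}]
For $b \in \{0,1\}$ and an integer $0 \leq x \leq n$, let $Z_b(x)$ be the number of weights $k$ with $n-x < k \leq n$, $f_k = b$ and $f_{k-1} = 1-b$. Each such event has probability $1/4$, and the events for weights $k$ of the same parity are independent. We apply Hoeffding's inequality to each parity class and take a union bound. With probability tending to $1$,
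\begin{equation}
|Z_b(x) - x/4| \leq n^{2/3} \qquad \text{for all } b \text{ and } x.
\end{equation}
On this event, $I = 1+Z_0(n)+Z_1(n) = n/2+O(n^{2/3})$, and Theorem \ref{th:known} gives the upper bound. The two counts in Eq.~\eqref{eq:sum} are $Z_{f_n}(q-1)$ and $Z_{1-f_n}(p-1)$. Therefore $I - m \leq m/4 + 2n^{2/3}$, and $m \geq 2n/5 - O(n^{2/3})$.
\end{proof}

\end{document}
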